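\documentclass[twocolumn,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{A Gradient Descent Proof of the Utility Guarantee for Differentially Private ADMM}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the utility guarantee of Xu et al.\ for the differentially private alternating direction method of multipliers (DP-ADMM). The known argument estimates the two primal updates and the dual update separately and then cancels their cross terms. We instead treat one iteration as one noisy gradient step on the augmented Lagrangian. The quantity that the textbook gradient descent estimate then bounds is exactly the convergence criterion plus a telescoping dual term. The proof needs one identity and two first-order inequalities, with no matrix norm or auxiliary iterate. It recovers the full utility bound and gradient complexity, has a smaller noise term, and applies to every constraint matrix and initial multiplier. We also show that the privacy guarantee fails for the original, data-dependent initial multiplier, and prove it for any data-independent one.
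\end{abstract}

\section{Introduction}
\IEEEPARstart{A}{model} trained on personal records can reveal those records to anyone who inspects it. Differential privacy (DP) \cite{dwork} limits this risk, and a common way to achieve it is to add Gaussian noise to each gradient used in training \cite{abadi}. One must then show that the noisy algorithm still finds a good model. Such a result is called a utility guarantee.

A standard training task is regularized empirical risk minimization on a dataset $D=(l_1,\ldots,l_n)$:
\begin{equation}\label{erm}
\min_x\;\frac1n\sum_{i=1}^n f_i(x,l_i)+g(Ax).
\end{equation}
Here the losses are smooth and convex, while the convex penalty $g$ may be non-smooth, as in the graph-guided fused Lasso. The alternating direction method of multipliers (ADMM) \cite{boyd} suits this problem because it handles $g$ separately from the matrix $A$.

Xu et al.\ \cite{xu} introduced DP-ADMM, a linearized ADMM with perturbed gradients. Their main result, \cite[Theorem~2]{xu}, is its utility guarantee. The proof imports four lemmas from \cite{zheng}, introduces a noiseless copy of each iterate, and combines three estimates in several weighted norms.

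This machinery can be avoided by keeping the augmented Lagrangian in one piece. It is jointly convex in the primal variables $(x,y)$. After exact minimization in $y$, it has a supporting plane that is flat in the $y$ direction. The next step in $x$ can therefore be compared with the optimal pair $(x_*,y_*)$ just as in ordinary gradient descent. Moreover, its penalty term measures the new multiplier when evaluated at the new iterate, and the old multiplier when evaluated at $(x_*,y_*)$. So the dual variable needs no estimate of its own.

This paper makes the following contributions:
\begin{itemize}
\item We prove the utility guarantee of \cite{xu} from one convexity inequality and one smoothness inequality for a single function. Appendix~B contains the entire argument.
\item The same proof gives a slightly better explicit bound. It needs neither the rank assumption nor the special initial multiplier of \cite{xu}.
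\item We show that this special multiplier leaks data. With a data-independent multiplier, the privacy and utility guarantees hold together.
\end{itemize}

Section~\ref{sec2} describes the problem and earlier analyses, and Section~\ref{sec3} collects the background. Section~\ref{sec4} states the algorithm and its guarantees and compares the proofs. Section~\ref{sec5} concludes. The proofs are in the appendices.

\section{Related Work}\label{sec2}

\subsection{Problem Setting}
Write $f(x)=f_D(x)=\frac1n\sum_{i=1}^n f_i(x,l_i)$. As in \cite{xu}, we consider
\begin{equation}\label{prob}
\min_{x\in\mathbb R^{d_1},\,y\in\mathbb R^{d_2}}\big\{f(x)+g(y):\ r(x,y)=0\big\},
\end{equation}
where $r(x,y)=Ax+By-c\in\mathbb R^{d_3}$. Problem \eqref{erm} is the case $B=-I$, $c=0$. Given a penalty parameter $\rho>0$ and a scaled multiplier $u_{t-1}$, iteration $t$ of ADMM works with the scaled augmented Lagrangian
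\begin{equation}\label{phi}
\phi_t(x,y)=f(x)+g(y)+\frac\rho2\|r(x,y)+u_{t-1}\|^2 .
\end{equation}

\subsection{Related Work}
He and Yuan \cite{he} proved the ergodic $O(1/T)$ rate of ADMM. Versions with noisy gradients were analyzed by Ouyang et al.\ \cite{ouyang}, Gao et al.\ \cite{gao}, and Zheng and Kwok \cite{zheng}. The convergence criterion and the potential function used below already occur in \cite{zheng}. The shortest treatment of the ergodic rate known to us is that of Lu and Yang \cite{lu}, who regard ADMM as a proximal point method in a suitable seminorm. Other private ADMM algorithms have been studied through noisy fixed-point iterations \cite{cyffers}, where the utility analysis assumes a contractive operator, and through privacy amplification by iteration \cite{chan}.

The ingredients of our proof have precedents. Pairing a primal inequality for the augmented Lagrangian with an identity for the multiplier is the organizing principle of Sabach and Teboulle \cite{sabach}; see also \cite{yxu}. Beck \cite{beck} showed that smoothness in one block suffices for the rate of alternating minimization. Dhingra et al.\ \cite{dhingra} minimize the non-smooth block out of the augmented Lagrangian, and Chen et al.\ \cite{chen} identify certain ADMM schemes with proximal augmented Lagrangian methods. Tran-Dinh \cite{tran} linearizes a quadratic penalty jointly in both blocks at the half-updated point to analyze accelerated penalty methods, and related schemes with multipliers appear in \cite{tranzhu}. Our contribution is the observation that, for DP-ADMM, these ideas reduce the whole utility theorem to the gradient descent estimate.

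\section{Preliminaries}\label{sec3}
\textbf{Notations.} We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_2$ for the spectral norm, $A^\dagger$ for the pseudo-inverse of $A$, and $\partial g$ for the subdifferential of $g$. Expectations are over the injected noise.

\subsection{Differential Privacy}
Two datasets of size $n$ are neighbors if they differ in one record.

\begin{definition}[Differential privacy \cite{dwork,roth}]
A randomized algorithm $\mathcal A$ is $(\epsilon,\delta)$-DP if
\[
\Pr[\mathcal A(D)\in S]\le e^\epsilon\Pr[\mathcal A(D')\in S]+\delta
\]
for all neighbors $D,D'$ and all measurable sets $S$.
\end{definition}

\subsection{Smoothness and Optimality}
We use three textbook facts \cite{nesterov,rock}. First, if $\nabla h$ is $L$-Lipschitz, then
\begin{equation}\label{descent}
h(x')\le h(x)+\langle\nabla h(x),x'-x\rangle+\frac L2\|x'-x\|^2 .
\end{equation}
Second, if $y$ minimizes $h+g$ with $h$ differentiable and $g$ convex, then $-\nabla h(y)\in\partial g(y)$. Third, if $f$ and $g$ are finite and convex and $f$ is differentiable, then each solution $(x_*,y_*)$ of \eqref{prob} has a scaled Lagrange multiplier $u_*$:
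\begin{equation}\label{kkt}
\begin{split}
\nabla f(x_*)&=-\rho A^Tu_*,\\
g'(y_*)&:=-\rho B^Tu_*\in\partial g(y_*).
\end{split}
\end{equation}

\section{Differentially Private ADMM}\label{sec4}

\subsection{The Algorithm}
Algorithm~\ref{alg} is DP-ADMM with the initial multiplier left free. The choice made in \cite{xu} is
\begin{equation}\label{init}
u_0=-\tfrac1\rho(A^T)^\dagger\nabla f(x_0).
\end{equation}
Step~3 is the closed form of the $x$-update given in \cite[Section~IV-A]{xu}, since
\begin{align*}
v_t&:=\nabla_x\phi_t(x_{t-1},y_t)\\
&\phantom{:}=\nabla f(x_{t-1})+\rho A^T\big(r(x_{t-1},y_t)+u_{t-1}\big).
\end{align*}

\begin{algorithm}[t]
\caption{DP-ADMM \cite{xu}}\label{alg}
\renewcommand{\algorithmicrequire}{\textbf{Input:}}
\renewcommand{\algorithmicensure}{\textbf{Output:}}
\begin{algorithmic}[1]
\REQUIRE $x_0$, $u_0$, $T$, $\sigma$, and $\rho,\eta,\gamma>0$; put $\tau=\eta/\gamma$.
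\FOR{$t=1,\ldots,T$}
\STATE $y_t\in\arg\min_y\phi_t(x_{t-1},y)$;
\STATE $x_t=x_{t-1}-\tau\big(\nabla_x\phi_t(x_{t-1},y_t)+P_t\big)$, with an independent $P_t\sim N(0,\sigma^2I_{d_1})$;
\STATE $u_t=u_{t-1}+r(x_t,y_t)$;
\ENDFOR
\ENSURE $(x_T,y_T)$ and $(\tilde x,\tilde y)=\frac1T\sum_{t=1}^T(x_t,y_t)$.
\end{algorithmic}
\end{algorithm}

\subsection{Privacy and Utility Guarantee Analysis}
We work under the following assumptions.

\begin{assumption}\label{a1}
The functions $f$ and $g$ are finite and convex, and $\nabla f$ is $L_f$-Lipschitz. Problem \eqref{prob} has a solution $(x_*,y_*)$. The minimum in Step~2 is attained, and $y_t$ is a fixed measurable function of $(x_{t-1},u_{t-1})$.
\end{assumption}

\begin{assumption}\label{a2}
The step size satisfies $1/\tau\ge L_f+\rho\|A\|_2^2$.
\end{assumption}

Assumption~\ref{a2} follows from the conditions $\gamma\ge1+\eta\rho\|A^TA\|_2$ and $\eta\le1/L_f$, which \cite{xu} imposes in its Section~IV-A and Lemma~5.

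\begin{theorem}[Privacy guarantee]\label{t1}
Let $\epsilon,C>0$ and $\delta,\mu\in(0,1)$. Suppose that $\|\nabla f_D(x)-\nabla f_{D'}(x)\|\le C/n$ for all $x$ and all neighbors $D,D'$. Suppose also that $A,B,c,g$, the rule selecting $y_t$, and the inputs of Algorithm~\ref{alg} do not depend on the data. Then the whole sequence of iterates is $(\epsilon,\delta)$-DP when
\begin{equation}\label{sigma}
\sigma^2=\frac{C^2\alpha T}{2n^2\epsilon\mu},\qquad
\alpha=1+\frac{\log(1/\delta)}{(1-\mu)\epsilon}.
\end{equation}
\end{theorem}

This is the noise level of \cite[Theorem~1]{xu}. One may take $C$ to be twice a uniform bound on the norms of the sample gradients. Appendix~A gives the standard proof for completeness.

\begin{remark}
Theorem~\ref{t1} excludes the initialization \eqref{init}, for which it is false. Take $d_1=d_2=d_3=1$, $A=1$, $B=-1$, $c=0$, $g=0$, $x_0=0$, $T=1$, and $f_i(x,l_i)=\log\cosh(x-l_i)$. Under \eqref{init}, the algorithm releases
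\[
y_1=u_0=\frac1{\rho n}\sum_{i=1}^n\tanh l_i .
\]
This value has no noise and changes whenever one record changes. It violates $(\epsilon,\delta)$-DP for every $\sigma$ and every $\delta<1$. Choosing $u_0=0$ removes the problem, and the utility theorem below covers both choices.
\end{remark}

Fix $u_*$ and $g'(y_*)$ as in \eqref{kkt}. The convergence criterion of \cite{xu,zheng} is
\begin{align*}
R(x,y)={}&f(x)-f(x_*)-\langle\nabla f(x_*),x-x_*\rangle\\
&+g(y)-g(y_*)-\langle g'(y_*),y-y_*\rangle .
\end{align*}
It is convex and nonnegative, and it vanishes at $(x_*,y_*)$. With $F_*=f(x_*)+g(y_*)$, the conditions \eqref{kkt} and $r(x_*,y_*)=0$ give
\begin{equation}\label{R}
R(x,y)=f(x)+g(y)-F_*+\rho\langle u_*,r(x,y)\rangle .
\end{equation}
We also set
\[
V_t=\frac1{2\tau}\|x_t-x_*\|^2+\frac\rho2\|u_t-u_*\|^2 .
\]

\begin{theorem}[Utility guarantee]\label{t2}
Under Assumptions~\ref{a1} and~\ref{a2}, for all $x_0$, $u_0$, $\sigma$ and $T\ge1$,
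\begin{equation}\label{main}
\E R(\tilde x,\tilde y)+\frac{\E V_T}{T}\le\frac{V_0}{T}+\tau\sigma^2d_1 .
\end{equation}
In particular, if $\sigma$ is given by \eqref{sigma} and $T=\Theta\big(\frac{n\sqrt{\epsilon\mu}}{\sqrt{\alpha\eta d_1}}\big)$, then
\begin{equation}\label{rate}
\E R(\tilde x,\tilde y)=O\Big(\frac{\sqrt{\alpha\eta d_1}}{n\sqrt{\epsilon\mu}}\Big),
\end{equation}
with an implied constant of order $V_0+C^2/\gamma$, and the gradient complexity is $O\big(\frac{n^2\sqrt{\epsilon\mu}}{\sqrt{\alpha\eta d_1}}\big)$. If $A$ has full row rank and $u_0$ is given by \eqref{init}, then
\begin{equation}\label{V0}
V_0\le\Big(\frac{\gamma}{2\eta}+\frac{L_f^2\|A^\dagger\|_2^2}{2\rho}\Big)\|x_0-x_*\|^2 .
\end{equation}
\end{theorem}

Appendix~B proves Theorem~\ref{t2}, which contains \cite[Theorem~2]{xu}. We have made explicit three conventions that the proof in \cite{xu} uses: the bound is in expectation, $g'(y_*)$ is the subgradient in \eqref{kkt}, and $T$ has exactly the stated order.

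Nothing is lost in the constants. With $G=\gamma I-\eta\rho A^TA$, the bound derived in \cite[Appendix~B]{xu} is
\begin{multline*}
\frac{\|x_0-x_*\|_G^2+\eta\rho\|A(x_0-x_*)\|^2+\eta\rho\|u_0-u_*\|^2}{2\eta T}\\
+\eta\sigma^2d_1=\frac{V_0}{T}+\eta\sigma^2d_1,
\end{multline*}
where $\|z\|_G^2=z^TGz$. The noise term in \eqref{main} is smaller by the factor $\gamma\ge1$. The counterpart of \eqref{V0} in \cite{xu} prints $L_f$ where its derivation gives $L_f^2$.

\begin{remark}
The criterion $R$ alone does not control feasibility, but the term $V_T$ in \eqref{main} does. Step~4 gives $r(\tilde x,\tilde y)=(u_T-u_0)/T$, and $\|u_T-u_0\|^2\le4(V_T+V_0)/\rho$. Hence
\[
\E\|r(\tilde x,\tilde y)\|^2\le\frac{8}{\rho T}\Big(\frac{V_0}T+\tau\sigma^2d_1\Big).
\]
Together with \eqref{R}, this shows that $\E\|r(\tilde x,\tilde y)\|$ and $\E|f(\tilde x)+g(\tilde y)-F_*|$ also have the order \eqref{rate}, with constants that depend in addition on $\rho$ and $\|u_*\|$.
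\end{remark}

\subsection{Comparison with Earlier Proofs}
The proofs in \cite{xu,zheng} treat the $f$-part of $R$, the $g$-part of $R$ and the multiplier in three separate lemmas. Each produces a coupling term, and these terms cancel only when the three results are added. The noise is handled by writing the $x$-update as a proximal map and comparing it with a noiseless update. In Appendix~B the coupling terms never arise, because $\phi_t$ is not split into blocks. The noise enters through one inner product, whose mean is computed exactly.

The four-line estimate of Lu and Yang \cite{lu} applies once the algorithm has been written as a primal-dual inclusion with a positive semidefinite block matrix. For DP-ADMM, one would have to introduce an intermediate multiplier between the two primal steps, derive the block matrix, and check that it dominates the linearization error. One would then translate the resulting seminorm back to $(x_0,u_0)$. The noise would need a further argument, since their inexact theorem assumes a bounded domain and is linear in the norms of the errors. Our proof uses only the iterates of Algorithm~\ref{alg} and the Euclidean norm.

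The framework of \cite{sabach} is deterministic. It asks for a primal inequality with an additional negative multiple of $\|r(x_t,y_t)\|^2$, to be verified for each method. Our identity \eqref{exact} shows that no such term is needed here, so plain joint convexity is enough. Both \cite{lu} and \cite{sabach} cover more algorithms than we do, as our argument relies on smoothness in $x$.

\section{Conclusions and Further Work}\label{sec5}
We derived the utility guarantee of DP-ADMM by applying the gradient descent estimate to its augmented Lagrangian. The proof allows any initial multiplier, so it also covers the data-independent initialization under which the algorithm is private. The accelerated method DP-AccADMM, for which \cite{xu} states no theorem, is not treated here. It would be interesting to know whether the same viewpoint can handle its extrapolated multiplier.

\appendix
\subsection*{Appendix A: Proof of Theorem 1}
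This is the usual R\'enyi moment calculation \cite{abadi,mironov}, written out directly.

\begin{proof}
Let $z_t=\nabla f_D(x_{t-1})+P_t$. The iterates up to time $t$ are a function of $z_1,\ldots,z_t$, and this function is the same for every dataset. It therefore suffices to show that $z=(z_1,\ldots,z_T)$ is private.

Fix neighbors $D,D'$, run the algorithm on $D$, and put $\Delta_t=\nabla f_D(x_{t-1})-\nabla f_{D'}(x_{t-1})$. The logarithm of the ratio of the densities of $z$ under $D$ and $D'$ is
\[
\ell=\sum_{t=1}^T\ell_t,\qquad
\ell_t=\frac{\|P_t+\Delta_t\|^2-\|P_t\|^2}{2\sigma^2}.
\]
Given $P_1,\ldots,P_{t-1}$, the variable $\ell_t$ has law $N(m_t,2m_t)$, where $m_t=\|\Delta_t\|^2/(2\sigma^2)\le\mu\epsilon/(\alpha T)$ by \eqref{sigma}. The conditional mean of $e^{(\alpha-1)\ell_t}$ is thus $e^{\alpha(\alpha-1)m_t}\le e^{(\alpha-1)\mu\epsilon/T}$. Successive conditioning gives $\E e^{(\alpha-1)\ell}\le e^{(\alpha-1)\mu\epsilon}$, and Markov's inequality yields
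\[
\Pr[\ell>\epsilon]\le e^{-(\alpha-1)(1-\mu)\epsilon}=\delta .
\]
Splitting any event $\{z\in S\}$ according to whether $\ell\le\epsilon$ gives $\Pr_D[z\in S]\le e^\epsilon\Pr_{D'}[z\in S]+\delta$.
\end{proof}

\subsection*{Appendix B: Proof of Theorem 2}
We first compute $\phi_t(x_t,y_t)-\phi_t(x_*,y_*)$ exactly, and then bound it as in gradient descent.

\begin{proof}
\emph{The identity.} By \eqref{phi} and \eqref{R}, expanding the square shows that $\phi_t(x,y)$ differs from
\[
R(x,y)+\frac\rho2\|r(x,y)+u_{t-1}-u_*\|^2
\]
by a term independent of $(x,y)$. Since $r(x_t,y_t)+u_{t-1}=u_t$, and both $R$ and $r$ vanish at $(x_*,y_*)$,
\begin{multline}\label{exact}
\phi_t(x_t,y_t)-\phi_t(x_*,y_*)\\
=R(x_t,y_t)+\frac\rho2\|u_t-u_*\|^2-\frac\rho2\|u_{t-1}-u_*\|^2 .
\end{multline}

\emph{The gradient step.} The function $s=\phi_t-g$ is differentiable and jointly convex in $(x,y)$. Step~2 gives $-\nabla_ys(x_{t-1},y_t)\in\partial g(y_t)$. Adding this subgradient of $g$ to the gradient of $s$ shows that $(v_t,0)$ is a subgradient of $\phi_t$ at $(x_{t-1},y_t)$. Thus
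\[
\phi_t(x_{t-1},y_t)-\phi_t(x_*,y_*)\le\langle v_t,x_{t-1}-x_*\rangle .
\]
By Assumption~\ref{a2}, the gradient of $\phi_t(\cdot,y_t)$ is $(1/\tau)$-Lipschitz, so \eqref{descent} gives
\begin{multline*}
\phi_t(x_t,y_t)-\phi_t(x_{t-1},y_t)\\
\le\langle v_t,x_t-x_{t-1}\rangle+\frac1{2\tau}\|x_t-x_{t-1}\|^2 .
\end{multline*}
Add the two inequalities and substitute $v_t=(x_{t-1}-x_t)/\tau-P_t$:
\begin{align*}
&\phi_t(x_t,y_t)-\phi_t(x_*,y_*)\\
&\quad\le\langle v_t,x_t-x_*\rangle+\frac1{2\tau}\|x_t-x_{t-1}\|^2\\
&\quad=\frac{\|x_{t-1}-x_*\|^2-\|x_t-x_*\|^2}{2\tau}-\langle P_t,x_t-x_*\rangle .
\end{align*}
In view of \eqref{exact}, this says
\begin{equation}\label{step}
R(x_t,y_t)+V_t\le V_{t-1}-\langle P_t,x_t-x_*\rangle .
\end{equation}

\emph{Averaging.} The point $x_t+\tau P_t=x_{t-1}-\tau v_t$ is determined by $P_1,\ldots,P_{t-1}$. Given these, $-\langle P_t,x_t-x_*\rangle$ has mean $\tau\E\|P_t\|^2=\tau\sigma^2d_1$. Hence \eqref{step} gives
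\[
\E R(x_t,y_t)+\E V_t\le\E V_{t-1}+\tau\sigma^2d_1 .
\]
All terms are nonnegative, and they are finite by induction. Summing over $t$, dividing by $T$ and using the convexity of $R$ proves \eqref{main}.

\emph{The parameters.} Let $K=n\sqrt{\epsilon\mu}/\sqrt{\alpha\eta d_1}$. Under \eqref{sigma}, we have $\tau\sigma^2d_1=C^2T/(2\gamma K^2)$. If $aK\le T\le bK$ for constants $a,b>0$, then \eqref{main} gives
\[
\E R(\tilde x,\tilde y)\le\Big(\frac{V_0}{a}+\frac{bC^2}{2\gamma}\Big)\frac1K,
\]
which is \eqref{rate}. The algorithm evaluates $nT\le bnK$ sample gradients. Finally, if $A$ has full row rank, then $(A^T)^\dagger A^T=I$, so \eqref{kkt} and \eqref{init} give
\[
u_0-u_*=-\tfrac1\rho(A^T)^\dagger\big(\nabla f(x_0)-\nabla f(x_*)\big).
\]
The norm of this vector is at most $L_f\|A^\dagger\|_2\|x_0-x_*\|/\rho$, which proves \eqref{V0}.
\end{proof}

\end{document}
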